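# How Far Attention Temperatures Can Correct a Covariance Shift: An Exact Limit up to Nearly $d^2$ Temperatures

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjusting the attention temperature can improve in-context learning (ICL) under distribution shift. We determine how much more can be gained with many temperatures, many heads, several layers and arbitrary pretrained weights. We study $d$-dimensional linear regression with approximate softmax attention, when the test covariance has a given spectrum and random eigenvectors. For every fixed depth $L$ and every context length $n$, we show that optimally tuning up to $cd^2/\log(nd)$ real parameters cannot appreciably beat a scalar polynomial filter with $(3^L-1)/2$ coefficients. A number of temperatures independent of $d$ attains this limit, and $d^2+1$ temperatures can break it. For one layer the logarithm disappears: the single optimal temperature of Demir and Doğan is asymptotically as good as any $o(d^2)$ temperatures.

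## 1 Introduction

A pretrained Transformer can solve a new regression problem from the examples in its prompt. It can also fail badly when the input covariance differs from the one seen in pretraining (Zhang et al., 2024). One inexpensive remedy is to change the temperature $\tau$ in the attention map

$$Z\mapsto VZ\,\mathrm{softmax}(Z^TMZ/\tau).$$

Demir and Doğan (2025) computed the best $\tau$ for one head with approximate softmax attention. In their experiments it largely repairs a rescaling of the inputs.

A general covariance shift is anisotropic, and one scalar cannot undo it. However, a deep network has a temperature for every head, and these interact nonlinearly across layers. Its weights could even be designed to make later tuning as effective as possible. How much of the remaining error can such a network remove?

**This work —** We find the limit exactly in high dimensions. Tuning can adapt the network to the eigenvalues of the test covariance. It gains nothing from the eigenvectors until nearly $d^2$ parameters are tuned, even if the tuner knows the test distribution and has infinite precision.

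**Contributions —**

1. We prove that a fixed network beats the best polynomial filter by a constant on at most an $e^{-cd^2}$ fraction of rotations (Theorem 4.1).
2. We extend this bound to $cd^2/\log(nd)$ tunable real parameters, with no restriction on width, number of heads or size of the weights (Theorem 4.2).
3. We show that the error level is attained, and that the parameter count is optimal up to the logarithm. For one layer it is optimal up to a constant (Theorem 4.3).

**Notation —** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\langle A,B\rangle=\mathrm{Tr}(A^TB)$. A *polynomial map* of matrices is one whose output entries are arbitrary polynomials in the input entries. Constants $c,C>0$ do not depend on $d$ or $n$.

## 2 Related work

**Limits of in-context learning —** Gatmiry et al. (2024) show that handling eigenvalues in $[1,\kappa]$ requires depth $\Omega(\log\kappa)$. Zhou et al. (2025) bound the forecasting error of depth-$L$ linear attention under a random scale by a polynomial approximation problem with $(3^L-1)/2$ coefficients. Barnfield et al. (2026) show that no fixed single layer is Bayes-optimal in a latent factor model with a random spectrum. These bounds concern networks that stay fixed as the distribution varies. The hard instances in the first two are rescalings, which a temperature can undo. Our bound allows the network to be retuned for each test distribution.

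**Random rotations and adaptation —** Bordelon et al. (2025) study the same randomly rotated covariances. They find that gradient flow in a reduced linear-attention model learns an isotropic iteration. Li et al. (2024) and Kwon et al. (2025) analyze low-rank adaptation of one layer. Our constructions are elementary relatives of the preconditioned and higher-order methods of Ahn et al. (2023) and Fu et al. (2024).

**Techniques —** Reductions to canonical algorithms are known for low-degree estimators (Montanari and Wein, 2022) and for matrix–vector queries (Chewi et al., 2023). Averaging over rotations is not enough here, because the tuned network depends on the rotation. We need control on exponentially rare events.

We obtain it by combining three existing ideas: the box-counting argument of multiparty communication complexity (Babai et al., 1992), the block Lanczos recurrence, and the use of Tverberg's theorem to compress operators to scalars (Knill et al., 2000). The function $\xi$ in Appendix C is the shrinkage function of Ledoit and Péché (2011).

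## 3 Setting

### 3.1 In-context learning for linear regression

A prompt contains $n$ pairs $(x_i,y_i)$ and a query $x$, where

$$x_1,\dots,x_n,x\sim\mathcal N(0,\Sigma),\qquad w\sim\mathcal N(0,I/d),\qquad \zeta_i\sim\mathcal N(0,\sigma^2)$$

are independent and $y_i=w^Tx_i+\zeta_i$. Let $X\in\mathbb R^{n\times d}$ have rows $x_i^T$. Put

$$S=X^TX/n,\qquad \gamma=\sigma^2d/n,\qquad \mu_k=\mathrm{Tr}(\Sigma^k)/d .$$

**Assumption 3.1 (Covariance shift).** The test covariance is $\Sigma=U\Lambda U^T$, where $U$ is Haar distributed on $O(d)$ and $\Lambda$ is any diagonal matrix with entries in $[1,\kappa]$. The noise satisfies $0\le\sigma\le\sigma_0$.

The matrix $U$ is drawn once and is shared by all test prompts. The pretrained network may depend on $\Lambda$, $\sigma$ and $n$, but not on $U$.

### 3.2 Approximate softmax attention

The tokens are $z_i=(x_i,y_i)$ and $z_{n+1}=(x,0)$, padded with zeros to any width. Following Demir and Doğan, we replace the softmax of a score vector $s$ by its first-order expansion $(1+s_j-\bar s)/n$. A multi-head layer then acts as

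$$z_i\leftarrow z_i+\sum_hV_h\Big(\bar z+\frac1{\tau_h}\Gamma M_hz_i\Big),\tag{1}$$

where $\bar z$ and $\Gamma$ are the empirical mean and covariance of the current context tokens. The prediction $f(X,y,x)$ is a fixed coordinate of the query token after $L$ layers. As in Ahn et al. (2023), the query is not used as a key. Throughout,

$$m=(3^L-1)/2 .$$

**Definition 3.2 (Admissible predictor).** A predictor is *admissible* if it is a polynomial of degree at most $2m+1$ in $(X,y,x)$ and, when $m>1$, is affine in $x$.

Each layer at most triples the degree, and the query token stays affine in $x$. Hence every depth-$L$ network is admissible. For $L=1$ this remains true when the query is used as a key, as it is in Demir and Doğan's model.

### 3.3 Inference-time tuning

A network has *$K$ tunable parameters* if every $1/\tau_h$ and every entry of $V_h$ and $M_h$ is a fixed polynomial of degree at most two in $\theta\in\mathbb R^K$. We write $f_\theta$ for its prediction. The main example is *temperature tuning*: the weights are frozen, and each $1/\tau_h$ is either frozen or a coordinate of $\theta$. The definition also covers low-rank adapters.

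### 3.4 Evaluating generalization performance

We use the generalization error with the irreducible noise removed,

$$\mathcal G_\Sigma(f)=\mathbb E\big(f(X,y,x)-w^Tx\big)^2 .$$

The error after optimal tuning is $\inf_\theta\mathcal G_\Sigma(f_\theta)$.

### 3.5 The best polynomial filter

Let $C_{xx}$ and $C_{xy}$ be the centered empirical covariances of the context. A scalar polynomial $p$ defines the filter $f_p=x^Tp(C_{xx})C_{xy}$. Given $X$, the vector $C_{xy}-C_{xx}w$ is centered, is independent of $w$, and has covariance $\gamma C_{xx}/d$. Hence

$$\mathcal G_\Sigma(f_p)=\frac1d\,\mathbb E\,\mathrm{Tr}\big[\Sigma\, q_p(C_{xx})\big],\qquad q_p(t)=(1-tp(t))^2+\gamma tp(t)^2.\tag{2}$$

Our benchmark is

$$\Phi_m=\min_{\deg p<m}\mathcal G_\Sigma(f_p).$$

This is a least-squares problem in $m$ unknowns. Its value depends on $\Lambda,n,\sigma$ but not on $U$. Taking $p=0$ gives $\Phi_m\le\mu_1\le\kappa$.

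## 4 Theoretical results

In Theorems 4.1 and 4.2 we fix $L,\kappa,\sigma_0$ and $\varepsilon>0$. The constants $c>0$ and $d_0$ depend only on these four quantities.

### 4.1 In-context learning performance of a fixed network

**Theorem 4.1 (Few rotations are favorable).** *Suppose Assumption 3.1 holds and $d\ge d_0$. For every $n\ge1$ and every admissible $f$,*

$$\mathbb P_U\big(\mathcal G_\Sigma(f)\le\Phi_m-\varepsilon\big)\le e^{-cd^2}.$$

*Proof.* See Appendices A–D. In a suitable basis, the covariance contains a chain of $m$ independent random rotations. Improving on a filter requires correlation with their product. A polynomial map of degree below $m$ achieves this only with exponentially small probability, however large its coefficients are. ∎

### 4.2 The limit of temperature tuning

**Theorem 4.2 (Lower bound after optimal tuning).** *Suppose Assumption 3.1 holds and $d\ge d_0$. Consider any depth-$L$ network with $K$ tunable parameters, and assume either*

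1. *$K\le cd^2/\log(nd)$, or*
2. *$L=1$, only temperatures are tuned, and $K\le cd^2$.*

*Then, with probability at least $1-e^{-cd^2}$ over $U$,*

$$\inf_{\theta\in\mathbb R^K}\mathcal G_\Sigma(f_\theta)\ge\Phi_m-\varepsilon .$$

*Proof.* We cover the predictors of bounded error by a finite set and apply Theorem 4.1 (Appendix E). ∎

### 4.3 Attaining and breaking the limit

**Theorem 4.3 (Matching constructions).** *Let $n\ge2$. There are networks, with frozen weights depending only on $d$ and $L$, such that the following hold for every $\Sigma\succ0$ and $\sigma$.*

1. *A depth-$L$ network with $m+1$ tunable temperatures attains $\Phi_m$ exactly. For $L=1$, one temperature suffices.*
2. *A one-layer network with $d^2+1$ tunable temperatures attains error $\big((d+1)\mu_1+\sigma^2d\big)/(n-1)$.*

*Proof.* See Appendix F. ∎

Suppose $\Lambda$ has more than $m$ fixed distinct eigenvalues in fixed proportions. Then $\Phi_m$ stays bounded away from zero as $n/d$ grows, while the error in part 2 is $O(d/n)$. So Theorem 4.2 fails for $K=d^2+1$, already when $n/d$ is a large constant.

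### 4.4 Interpretation of the limit

For one layer, the Wishart moments are $\mathbb EC_{xx}=(1-\frac1n)\Sigma$ and $\mathbb EC_{xx}^2=(1-\frac1n)\big(\Sigma^2+\frac{\mathrm{Tr}\Sigma}n\Sigma\big)$. By (2), the best filter is the constant $1/\tau_*$, with

$$\tau_*=\frac{\mu_3}{\mu_2}+\frac dn(\mu_1+\sigma^2),\qquad \Phi_1=\mu_1-\Big(1-\frac1n\Big)\frac{\mu_2}{\tau_*}.\tag{3}$$

- *Optimality of one temperature —* Evaluate Theorem 4.3 of Demir and Doğan at the isotropic weights $M_{11}=dI$, $v_{22}=1/d$, $v_{21}=0$. The result is $\tau_*$, with their prompt length in place of $n$. Thus no one-layer network with $o(d^2)$ temperatures improves asymptotically on their rule.

- *Distance from Bayes optimality —* Double the standard deviation of isotropic inputs on a random subspace of dimension $d/17$. Then $(\mu_1,\mu_2,\mu_3)=(20,32,80)/17$, and (3) gives $\Phi_1\ge0.36\,\mu_1$ for every $n$. So one layer with $o(d^2)$ temperatures asymptotically leaves at least 36% of the signal variance unexplained. For $\sigma=0$ and $n\ge d$, the Bayes error is zero.

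- *Worst case at any depth —* Let $\kappa>1$ and $n/d\to\infty$, with $n$ polynomial in $d$. With $o(d^2/\log d)$ parameters, the best worst-case value of $\mathcal G_\Sigma/\mu_1$ over $I\preceq\Sigma\preceq\kappa I$ tends to $T_m\big(\frac{\kappa+1}{\kappa-1}\big)^{-2}$, where $T_m$ is the Chebyshev polynomial. One shared temperature attains this value on every rescaling of that class (Appendix F).

### 4.5 Extension to the general softmax setting

Consider exact softmax attention with infinite context, meaning that context averages are replaced by expectations given $w$. Put

$$\Phi_m^\infty=\min_{\deg p<m}\frac1d\sum_i\lambda_i(1-\lambda_ip(\lambda_i))^2 .$$

**Corollary 4.4.** *Under the hypotheses of Theorem 4.1, fix any $e^{cd^2/2}$ such networks of depth $L$. With probability at least $1-e^{-cd^2/2}$, all have error at least $\Phi_m^\infty-\varepsilon$. This covers $o(d^2)$ temperatures stored at fixed precision.*

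*Proof.* For tokens with law $\mathcal N(\bar z,\Gamma)$, an infinite-context softmax head outputs $V(\bar z+\Gamma Mz/\tau)$ (Castin et al., 2025, Lemma 4.1; see also Boursier and Boyer, 2025). The tokens therefore stay Gaussian, and the network is the $L^2$ limit of (1) as $n\to\infty$ with $d$ fixed.

Also $\Phi_m\to\Phi_m^\infty$, because the limiting least-squares problem is either strictly convex or has value zero. Theorem 4.1 is uniform in $n$, so Fatou's lemma and a union bound finish the proof. ∎

## 5 Conclusion

Under a randomly oriented covariance shift, a few temperatures achieve everything that nearly $d^2$ tunable parameters can achieve.

The result has four limitations. Depth and condition number are fixed, and $c$ comes from a compactness argument. Parameters are tuned for a test distribution, not for each prompt. Exact softmax is covered only at infinite context. Finally, we do not know whether the logarithm in Theorem 4.2 is needed for $L>1$.

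## A Correlation with a product of random rotations

We use the following inequality (Meckes, 2019, Theorem 5.17). On a product of groups $SO(r_i)$ with all $r_i\ge r$, a function $g$ that is $b$-Lipschitz in Frobenius norm satisfies

$$\mathbb P(g\ge\mathbb Eg+t)\le\exp\big(-(r-2)t^2/(24b^2)\big).\tag{4}$$

**Lemma A.1.** *For every $m\ge1$ and $\delta>0$ there are $c>0$ and $r_0$ with the following property. Let $r\ge r_0$ and let $W_1,\dots,W_m$ be independent and Haar on $SO(r)$. Let $F=F_1+\dots+F_m$, where $F_j$ is a measurable $r\times r$ matrix function of all the $W_i$ except $W_j$. Then*

$$\mathbb P\big(\|F\|_F\le\sqrt r,\ |\mathrm{Tr}(FW_1\cdots W_m)|\ge\delta r\big)\le e^{-cr^2}.$$

*Proof.* Put $T=W_1\cdots W_m$. Since we may replace $F$ by $-F$, it suffices to bound the probability of $E=\{\|F\|_F\le\sqrt r,\ \mathrm{Tr}(FT)\ge\delta r\}$.

Fix an integer $k>2m/\delta^2$ and draw $k$ independent copies of each $W_j$. Each $a\in[k]^m$ picks one copy of each, giving matrices $F_a$ and $T_a$. By Jensen's inequality, applied one coordinate at a time, $E$ occurs for all $a$ with probability at least $\mathbb P(E)^{k^m}$.

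We claim that in this case two distinct copies of some $W_j$ have inner product above $r/k$. Suppose not. Give arrays of matrices the inner product $(rk^m)^{-1}\sum_a\langle\cdot,\cdot\rangle$. Let $A_j$ average over the $j$th index, and put $\Pi=\prod_j(I-A_j)$.

The $A_j$ are commuting orthogonal projections, so $I-\Pi\preceq\sum_jA_j$. The form of $F$ gives $\Pi F^T=0$. If $a$ and $b$ differ only in coordinate $j$, then $\langle T_a,T_b\rangle$ is the inner product of two copies of $W_j$. Hence $\|A_jT\|^2\le2/k$. In the array norm $\|F^T\|\le1$, so

$$\delta\le\langle F^T,(I-\Pi)T\rangle\le\sqrt{2m/k}<\delta .$$

This contradiction proves the claim.

The inner product of two copies is the trace of a Haar rotation, which is centered and $\sqrt r$-Lipschitz. By (4),

$$\mathbb P(E)^{k^m}\le mk^2\exp\big(-(r-2)r/(24k^2)\big).\qquad∎$$

## B Polynomial maps on rare sets of rotations

Let $G$ be a polynomial map of degree below $m$, and let $\Lambda$ be diagonal. Write $\tilde G=\tilde G(U)=U^TG(U\Lambda U^T)U$.

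**Lemma B.1.** *Let $Q_0,\dots,Q_m\in\mathbb R^{d\times r}$ satisfy $Q_j^TQ_k=\delta_{jk}I$. Suppose there are scalars $a_j,b_j$, with $b_0=0$, such that*

$$\Lambda Q_j=b_jQ_{j-1}+a_jQ_j+b_{j+1}Q_{j+1}\qquad(0\le j<m).\tag{5}$$

*For every $N\ge1$ and $r\ge r_0(m,N)$, the implication*

$$\|Q_m^T\tilde GQ_0\|_F\le N\sqrt r\ \Longrightarrow\ |\mathrm{Tr}(Q_m^T\tilde GQ_0)|\le r/N\tag{6}$$

*fails with probability at most $e^{-c(m,N)r^2}$.*

*Proof.* Take $W_1,\dots,W_m$ as in Lemma A.1, independent of $U$. Set

$$R_j=W_{j+1}\cdots W_m,\qquad P=I-\sum_{j<m}Q_jQ_j^T,\qquad O=P+\sum_{j<m}Q_jR_jQ_j^T,$$

with $R_m=I$. Then $O$ is orthogonal and $OQ_j=Q_jR_j$ for $j\le m$. Since $R_jR_{j-1}^T=W_j^T$, equation (5) gives

$$O\Lambda O^T=P\Lambda P+\sum_{j<m}a_jQ_jQ_j^T+\sum_{j=1}^mb_j\big(Q_jW_j^TQ_{j-1}^T+Q_{j-1}W_jQ_j^T\big).$$

This is affine in $(W_1,\dots,W_m)$. So, for fixed $U$, the matrix

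$$F=Q_m^TU^TG(UO\Lambda O^TU^T)UQ_0$$

has degree below $m$, and each of its monomials omits some $W_j$. Moreover $Q_m^T\tilde G(UO)Q_0=FW_1\cdots W_m$. Apply Lemma A.1 to $F/N$ with $\delta=N^{-2}$, and note that $UO$ is Haar distributed. ∎

The next lemma says that every set of probability $e^{-o(d^2)}$ contains a rotation at which the diagonal of $\tilde G$ behaves like a scalar polynomial.

**Lemma B.2.** *Along a sequence $d\to\infty$, let $G_d$ be polynomial maps of degree below $m$, and let $\Lambda_d\succeq0$ be diagonal. Assume that:*

- *the spectral law of $\Lambda_d$ converges weakly to a probability law $\nu$, and its fraction of zeros tends to $\nu(\{0\})$;*
- *$\|\tilde G_d\Lambda_d\|_F^2\le Cd$ on sets $E_d\subset O(d)$ of probability $e^{-o(d^2)}$.*

*Then, along a subsequence, there are $U_d\in E_d$ and a polynomial $p$ of degree below $m$ such that $F=\tilde G_d(U_d)\Lambda_d$ satisfies*

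$$\frac1d\sum_i\varphi(\lambda_i)F_{ii}\to\int\varphi(t)\,tp(t)\,d\nu(t)\tag{7}$$

*for every bounded, $\nu$-almost everywhere continuous $\varphi$.*

*Proof.* **Step 1: a finite family of tests.** Choose integers $r=o(d)$ with $d+\log(1/\mathbb P(E_d))=o(r^2)$. A *selection* consists of sets $I_0,\dots,I_m\subset[d]$ of size $(2m+1)r$, such that all eigenvalues indexed by $I_j$ are strictly below those indexed by $I_{j+1}$.

Tverberg's theorem states that any family of at least $(r-1)(k+1)+1$ points in $\mathbb R^k$ can be split into $r$ parts whose convex hulls share a point. Apply it to $(\lambda_i,\dots,\lambda_i^{2m})$, $i\in I_j$. We obtain probability vectors $\omega_{j,1},\dots,\omega_{j,r}$ on disjoint subsets of $I_j$, under which $\lambda_i$ has the same first $2m$ moments. Fix one such choice for each selection, and put

$$\omega_s=\frac1{m+1}\sum_{j=0}^m\omega_{j,s}\qquad(1\le s\le r).$$

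The $\omega_s$ have disjoint supports and equal moments up to order $2m$. Each charges at least $m+1$ distinct eigenvalues. They therefore share orthonormal polynomials $\pi_0,\dots,\pi_m$, which we take with positive leading coefficients.

For signs $\varsigma\in\{\pm1\}^d$, define

$$(Q_0)_{is}=\varsigma_i\sqrt{\omega_s(i)},\qquad Q_j=\pi_j(\Lambda_d)Q_0 .$$

Orthonormality gives $Q_j^TQ_k=\delta_{jk}I$, and the three-term recurrence gives (5).

There are at most $(2m+4)^d$ pairs of a selection and signs. For fixed $N$, Lemma B.1 shows that the probability that some pair violates (6) is $o(\mathbb P(E_d))$. Hence we can choose $N_d\to\infty$ and $U_d\in E_d$ such that (6) holds with $N=N_d$ for *every* pair.

**Step 2: any $m+1$ limit points lie on a polynomial.** The empirical laws of the triples $(\lambda_i,F_{ii},\|Fe_i\|)$ are tight. Pass to a subsequence along which they converge to a law $\rho$. Take points $(t_j,u_j,v_j)$ in the support of $\rho$ with $0<t_0<\dots<t_m$.

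Every neighborhood of such a point eventually contains a positive fraction of the triples, and $r=o(d)$. So there are selections whose triples on $I_j$ converge uniformly to $(t_j,u_j,v_j)$.

On these indices, the columns $\tilde Ge_i=Fe_i/\lambda_i$ are bounded. By Cauchy–Schwarz and disjointness of the supports,

$$\|\tilde GQ_0\|_F^2\le\sum_{i\in I_0\cup\dots\cup I_m}\|\tilde Ge_i\|^2=O(r)$$

for all signs. Thus (6) gives $\mathrm{Tr}(Q_m^T\tilde GQ_0)=o(r)$, uniformly in the signs. Averaging over the signs yields

$$\frac1r\sum_{s,i}\omega_s(i)\,\pi_m(\lambda_i)\,\tilde G_{ii}\to0 .$$

The common moments converge to those of the uniform law on $\{t_0,\dots,t_m\}$. So $\pi_m$ converges to the $m$th orthonormal polynomial $\pi_m^*$ of that law, and

$$\sum_j\pi_m^*(t_j)\,u_j/t_j=0 .$$

Equivalently, a polynomial of degree below $m$ interpolates the $m+1$ values $u_j/t_j$.

**Step 3: a single polynomial.** Suppose first that the support of $\rho$ contains $m+1$ points with distinct positive first coordinates. Let $p$ be their interpolant from Step 2. Any other support point with $t>0$ can be combined with $m$ of them, so Step 2 gives $u=tp(t)$ there too.

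Otherwise, $\nu$ restricted to $(0,\infty)$ is carried by at most $m$ atoms. In that case let $p$ interpolate $\mathbb E_\rho[u\mid t]/t$ at these atoms.

A zero eigenvalue gives the triple $(0,0,0)$, so $\rho(\{(0,0,0)\})\ge\nu(\{0\})$. Hence $u=0$ almost surely on $\{t=0\}$. In all cases $\mathbb E_\rho[u\mid t]=tp(t)$. The bound $\sum_iF_{ii}^2\le Cd$ gives uniform integrability, and (7) follows. ∎

## C Decoupling the true covariance from the sample covariance

Here $n/d\to\alpha\in(0,\infty)$, and probabilities refer to the joint law of $(\Sigma,S)$ under Assumption 3.1. A sequence of events is *overwhelming* if its complement has probability at most $e^{-cd^2}$ for some $c>0$ and all large $d$.

Pass to a subsequence along which the measures $\varphi\mapsto d^{-1}\mathbb E\,\mathrm{Tr}[\Sigma^k\varphi(S)]$, for $k=0,1,-1$, converge weakly to

$$\nu_0=\nu,\qquad\nu_1=\xi\nu,\qquad\nu_{-1}=\psi\nu .$$

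The densities satisfy $1\le\xi\le\kappa$ and $1/\kappa\le\psi\le1$.

The ordered eigenvalues of $S$ are within a factor $\kappa$ of those of a white Wishart matrix, and $S$ has rank $\min(n,d)$ almost surely. By the Marchenko–Pastur law, $\nu$ is supported in some $[0,R]$, and $\nu(\{0\})=(1-\alpha)_+$ is the limiting fraction of zero eigenvalues. All moments of $\|S\|$ are bounded.

Let $\varphi$ be bounded, compactly supported and $\nu$-almost everywhere continuous. For every $\delta>0$ and $k\in\{0,1,-1\}$, the event

$$\Big|\frac1d\mathrm{Tr}[\Sigma^k\varphi(S)]-\int\varphi\,d\nu_k\Big|\le\delta\tag{8}$$

is overwhelming. We check this as in Guionnet and Zeitouni (2000). The matrix $\varphi(S)$ is a block of $\varphi(Y^2)$, where $Y$ is the symmetric dilation of $X/\sqrt n$. For smooth $\varphi$, the map $Y\mapsto\varphi(Y^2)$ is Lipschitz in Frobenius norm. The statistic is therefore $O(1/d)$-Lipschitz in the standard Gaussian matrix $X\Sigma^{-1/2}$, and its law does not depend on $U$. Gaussian concentration gives (8). General $\varphi$ follow by sandwiching, since $\Sigma^k\succeq0$.

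**Lemma C.1.** *For every $\delta>0$ there is a step function $\xi_\delta$, continuous $\nu$-almost everywhere, with $\|\xi_\delta-\xi\|_{L^2(\nu)}\le\delta$ and the following property. For any measurable matrix functions $B=B_d(S)$ with $\|B\|_F\le\sqrt d$, the event*

$$|\langle\Sigma-\xi_\delta(S),B\rangle|\le\delta d$$

*is overwhelming.*

*Proof.* Put $h=\delta^2/(12R\kappa^2)$. For small $\eta$, cover $[0,R]$ by at most $2R/\eta$ disjoint intervals $J$ of length $\eta$ with $\nu$-null endpoints. Keep those with $\nu(J)>h\eta$. The others have total mass at most $2Rh$.

Write $\xi_J,\psi_J,t_J$ for the $\nu$-averages of $\xi,\psi,t$ on $J$. Let $\xi_\delta$ equal $\xi_J$ on each kept interval and zero elsewhere. Define

$$D(\eta)=\eta+\sum_{J\text{ kept}}\int_J|\psi-\psi_J|\,d\nu .$$

Approximating $\psi$ and $\xi$ by continuous functions shows that, as $\eta\to0$, we have $D(\eta)\to0$ and $\|\xi_\delta-\xi\|_{L^2(\nu)}\le\kappa\sqrt{2Rh}+o(1)$. Fix $\eta$ so small that this norm is at most $\delta$ and

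$$\alpha D(\eta)<h\delta^2/(400\kappa^2).\tag{9}$$

**Step 1: an invariant comparison law.** Since $\det\Sigma$ is constant, the conditional law $\mathbb P_S$ of $\Sigma$ given $S$ has density proportional to $\exp(-\frac n2\mathrm{Tr}\,\Sigma^{-1}S)$ with respect to the prior.

Form $\bar S$ by replacing the eigenvalues of $S$ in each kept interval by their mean. Let $\bar{\mathbb P}$ be the law defined by the same formula with $\bar S$ in place of $S$. It is invariant under conjugation by $\mathcal V$, the product of the rotation groups of the spectral subspaces of $S$ for the kept intervals.

Put $H=-\frac n2\mathrm{Tr}[\Sigma^{-1}(S-\bar S)]$. The $\mathcal V$-average of $S-\bar S$ is zero, so $\bar{\mathbb E}H=0$. By Jensen's inequality,

$$d\mathbb P_S/d\bar{\mathbb P}=e^H/\bar{\mathbb E}e^H\le e^H .$$

By (8), $d^{-1}\mathrm{Tr}[\Sigma^{-1}(S-\bar S)]$ is overwhelmingly within any fixed tolerance of

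$$\sum_{J\text{ kept}}\int_J(t-t_J)(\psi-\psi_J)\,d\nu ,$$

whose absolute value is at most $\eta D(\eta)$. So, overwhelmingly, $H\le\alpha\eta D(\eta)d^2$. Also, overwhelmingly, every kept subspace has dimension at least $h\eta d$.

**Step 2: concentration.** Let $\Sigma^\circ$ be the average of $V\Sigma V^T$ over $V\in\mathcal V$. The function $V\mapsto\langle V\Sigma V^T,B\rangle$ is $2\kappa\sqrt d$-Lipschitz. When the dimension bound holds, invariance and (4) give

$$\bar{\mathbb P}\big(|\langle\Sigma-\Sigma^\circ,B\rangle|>\delta d/2\big)\le2\exp\big(-(h\eta d-2)\delta^2d/(384\kappa^2)\big).$$

By (9), this remains at most $e^{-cd^2}$ after multiplication by $e^{\alpha\eta D(\eta)d^2}$. Together with Step 1, this shows that $|\langle\Sigma-\Sigma^\circ,B\rangle|\le\delta d/2$ is overwhelming under the true law.

**Step 3: the average.** The matrix $\Sigma^\circ$ is block diagonal. On the subspace for a kept $J$ it is the scalar $\mathrm{Tr}[\Sigma1_J(S)]/\mathrm{Tr}\,1_J(S)$, which concentrates at $\xi_J$ by (8). The remaining block has norm at most $\kappa$, and its relative dimension concentrates at a value at most $2Rh$. Hence, overwhelmingly,

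$$\|\Sigma^\circ-\xi_\delta(S)\|_F^2\le3Rh\kappa^2d=\delta^2d/4 .$$

Cauchy–Schwarz and Step 2 complete the proof. ∎

## D Proof of Theorem 4.1

For a polynomial map $G$, let $f_G=x^TG(S)X^Ty/n$. Integrating over $x,w,\zeta$ gives $\mathcal G_\Sigma(f_G)=\mathbb E_X\,\ell(\Sigma,S)$, where

$$\ell(\Sigma,S)=\frac1d\|\Sigma^{1/2}(G(S)S-I)\|_F^2+\frac\gamma d\|\Sigma^{1/2}G(S)S^{1/2}\|_F^2.\tag{10}$$

**Lemma D.1.** *For each admissible $f$ there is a polynomial map $G$ of degree below $m$ such that $\mathcal G_\Sigma(f_G)\le\mathcal G_\Sigma(f)$ for all $\Sigma$ simultaneously. For $m=1$, $G$ is a constant matrix that depends linearly on $f$.*

*Proof.* Condition on $X$, and project $f$ in $L^2$ onto the bilinear forms in $x$ and $(w,\zeta)$. The target $w^Tx$ is such a form, so the error does not increase. By Gaussian integration by parts, the projection is $x^TA(X)y$, where

$$A(X)=\mathbb E[\nabla_x\nabla_y^Tf\mid X].$$

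Since $y=Xw+\zeta$, this is a polynomial of degree at most $2m-1$ in $X$. The mixed derivative is free of $x$ when $m>1$ and affine in $x$ when $m=1$. Hence $A$ does not depend on $\Sigma$.

For $O\in O(n)$, the tuple $(OX,Oy,x,w)$ has the same law as $(X,y,x,w)$. By convexity, averaging $A(OX)Oy$ over $O$ does not increase the error. The average is an invariant polynomial in $y$ and the columns of $X$.

By the first fundamental theorem for the orthogonal group (Weyl, 1939), such an invariant is a polynomial in the pairwise inner products. Ours is linear in $y$ and has degree at most $2m$. So it equals $G(S)X^Ty/n$ with $\deg G<m$. For $m=1$ this determines $G$, and both operations are linear in $f$. ∎

Suppose the theorem is false. By Lemma D.1, there is a sequence $d\to\infty$, with choices of $n,\sigma,\Lambda,G$, such that

$$\mathbb P_U\big(\mathcal G_\Sigma(f_G)\le\Phi_m-\varepsilon\big)\ge e^{-o(d^2)}.\tag{11}$$

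Pass to a subsequence along which $\sigma$ converges and $n/d\to\alpha\in[0,\infty]$.

**Case I: $\alpha=0$ —** Let $P$ project onto the kernel of $S$. Then $\ell\ge\mathrm{Tr}(P\Sigma P)/d\ge\mu_1-\kappa n/d$. Since $\Phi_m\le\mu_1$, this contradicts (11).

**Case II: $\alpha=\infty$ —** Gaussian integration by parts in each $x_i$ gives

$$\mathbb E[G(S)S]=G^\circ(\Sigma)\Sigma,\qquad G^\circ(\Sigma)=\frac1n\sum_i\mathbb E\,\frac{\partial(G(S)x_i)}{\partial x_i}.$$

The Jacobians have degree at most $2m-2$ in $X$. By Isserlis' theorem, $G^\circ$ is a polynomial map of degree below $m$. With $F=U^TG^\circ(\Sigma)U\Lambda$, Jensen's inequality gives

$$\mathcal G_\Sigma(f_G)\ge\frac1d\|\Lambda^{1/2}(F-I)\|_F^2\ge\frac1d\sum_i\lambda_i(1-F_{ii})^2 .$$

In particular, $\|F\|_F^2\le Cd$ on the event in (11). Pass to a subsequence along which the spectral law of $\Lambda$ converges to some $\nu$, and apply Lemma B.2 to that event.

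Use $(1-F_{ii})^2\ge2g_i(1-F_{ii})-g_i^2$ with $g_i=1-\lambda_ip(\lambda_i)$. At the rotations $U_d$, equation (7) gives

$$\liminf\mathcal G_\Sigma(f_G)\ge\int t(1-tp(t))^2d\nu .$$

Here $\gamma\to0$, and $\|C_{xx}-\Sigma\|\to0$ in every $L^k$. By (2), the right side is $\lim\mathcal G_\Sigma(f_p)\ge\limsup\Phi_m$. This contradicts the choice of $U_d$.

**Case III: $0<\alpha<\infty$ —** Use the subsequence and notation of Appendix C. Since $\ell\ge0$ and $\Phi_m\le\kappa$, Markov's inequality and (11) show that

$$\mathcal E=\{\ell(\Sigma,S)\le\Phi_m-\varepsilon/2\}$$

has probability at least $\frac\varepsilon{2\kappa}e^{-o(d^2)}$. On this event,

$$\|G(S)S\|_F\le(1+\sqrt\kappa)\sqrt d.\tag{12}$$

Fix a continuous, compactly supported $\chi$ that equals one on $[0,R]$. Consider the following countably many overwhelming events, with $\delta=1,\frac12,\frac13,\dots$:

- the events (8), for $\varphi$ in a countable dense set of continuous, compactly supported functions;
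- the events of Lemma C.1 for $B=G(S)S^{k+1}\chi(S)$, $0\le k\le m$, where $B$ is divided by a suitable constant and is set to zero if (12) fails.

Intersect $\mathcal E$ with a number of these events that grows slowly enough for the intersection $\mathcal E'$ to keep probability $e^{-o(d^2)}$.

Given its eigenvalues, $S$ is a Haar conjugate of a diagonal matrix. So there is a diagonal $\hat\Lambda_d$, of rank $\min(n,d)$, for which

$$E_d=\{\hat U:\ \mathbb P(\mathcal E'\mid S=\hat U\hat\Lambda_d\hat U^T)>0\}$$

has probability $e^{-o(d^2)}$. By (8) and (12), Lemma B.2 applies to $\hat\Lambda_d$ and $E_d$. It gives rotations $\hat U_d$ and a polynomial $p$. Put $S=\hat U_d\hat\Lambda_d\hat U_d^T$ and choose $\Sigma$ with $(\Sigma,S)\in\mathcal E'$. From now on the sequence is deterministic.

Let $\varphi$ be $\chi$ times a polynomial of degree at most $m$. We claim that

$$\frac1d\langle\Sigma,G(S)S\varphi(S)\rangle\to\int\xi(t)\varphi(t)\,tp(t)\,d\nu.\tag{13}$$

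Indeed, replacing $\Sigma$ by $\xi_\delta(S)$ changes the left side by $O(\delta)$. By (7), the new expression tends to $\int\xi_\delta\varphi\,tp\,d\nu$, which is within $O(\delta)$ of the right side. Letting $\delta\to0$ proves (13).

Now apply $\|A\|_F^2\ge2\langle A,A'\rangle-\|A'\|_F^2$ to the two terms of (10). Take $A'=\Sigma^{1/2}(Sp(S)-I)\chi(S)$ in the first and $A'=\Sigma^{1/2}p(S)S^{1/2}\chi(S)$ in the second. This gives

$$
\begin{aligned}
\ell\ge{}&\frac2d\big\langle\Sigma,\,G(S)S\,\big((S+\gamma I)p(S)-I\big)\chi(S)\big\rangle\\
&-\frac2d\mathrm{Tr}\big[\Sigma(Sp(S)-I)\chi(S)\big]-\frac1d\mathrm{Tr}\big[\Sigma\,q_p(S)\chi(S)^2\big].
\end{aligned}
$$

By (8) and (13), with $\gamma$ replaced by its limit, the right side tends to

$$\int\xi\,\big[2tp\,(tp-1+\gamma p)-2(tp-1)-q_p\big]d\nu=\int\xi\,q_p\,d\nu .$$

Finally, $S-C_{xx}$ has rank at most one and $0\preceq C_{xx}\preceq S$. So replacing $C_{xx}$ by $S$ changes (2) by $O(1/d)$. The moment bounds on $\|S\|$ then give $\mathcal G_\Sigma(f_p)\to\int\xi q_p\,d\nu$. Thus $\liminf(\ell-\Phi_m)\ge0$, which contradicts $(\Sigma,S)\in\mathcal E$. ∎

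## E Proof of Theorem 4.2

Write $\|f\|_\Sigma$ for the $L^2$ norm of $f$ under input covariance $\Sigma$. If $\mathcal G_\Sigma(f)\le\Phi_m-\varepsilon$, then $\|f\|_\Sigma\le2\sqrt\kappa$. Fix $\delta>0$ with $2\sqrt\kappa\,\delta+\delta^2\le\varepsilon/2$. Every $g$ with $\|f-g\|_\Sigma\le\delta$ then satisfies $\mathcal G_\Sigma(g)\le\Phi_m-\varepsilon/2$.

In each part we build a finite set of admissible approximants that does not depend on $U$. Theorem 4.1, with tolerance $\varepsilon/2$, and a union bound then apply.

**Part 1 —** We first compare norms. For $\Sigma,\Sigma'$ with spectra in $[1,\kappa]$ and every polynomial $f$ of degree at most $2m+1$,

$$\|f\|_{\Sigma'}\le A\|f\|_\Sigma,\qquad A=(nd)^{C}.\tag{14}$$

To see this, fix $(w,\zeta)$ and view $f$ as a polynomial in the $(n+1)d$ input coordinates, whitened by $\Sigma$. Its orthonormal Hermite expansion has at most $((n+1)d+1)^{2m+1}$ terms. Under $\Sigma'$ these coordinates are centered Gaussians of variance at most $\kappa$. So each Hermite basis element has norm at most $C(m,\kappa)$. Cauchy–Schwarz and integration over $(w,\zeta)$ give (14).

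One layer takes the degree in $\theta$ from $k$ to at most $3k+6$. So $f_\theta$ has degree at most $6m$ in $\theta$, and the $f_\theta$ span a space of dimension $N\le(K+1)^{6m}$. In a $\|\cdot\|_I$-orthonormal basis of this space, the coordinates of $f_\theta$ are polynomials of degree at most $6m$.

By (14), only predictors with $\|f_\theta\|_I\le2\sqrt\kappa A$ matter. Compare each coordinate with every point of a grid of mesh at most $\delta/(A\sqrt N)$ on $[-2\sqrt\kappa A,2\sqrt\kappa A]$. This involves at most $(nd)^C$ polynomials in $\theta$.

Any $s\ge K$ polynomials of degree at most $k$ in $K$ variables realize at most $(Cks/K)^K$ sign patterns in $\{-,0,+\}^s$ (Pollack and Roy, 1993). Keep one relevant predictor for each pattern that has one. We obtain at most $(nd)^{CK}$ admissible predictors. By (14), every relevant $f_\theta$ is within $\delta$ of one of them in every norm $\|\cdot\|_\Sigma$. The union bound succeeds when $K\log(nd)\le cd^2$ with $c$ small.

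**Part 2 —** Here $f_\theta$ is affine in $\theta$. By Lemma D.1, it suffices to treat $f_G$ for constant matrices $G$ in a fixed space of dimension at most $K+1$. We have

$$\|f_G\|_\Sigma^2=\frac1d\mathrm{Tr}\big[\Sigma G\,\mathbb E(S^2+\gamma S)\,G^T\big],\qquad aI\preceq\mathbb E(S^2+\gamma S)\preceq\kappa^2aI,$$

where $a=1+(d+1)/n+\gamma$. The lower bound is an equality at $\Sigma=I$. Hence $\|f_G\|_I\le\|f_G\|_\Sigma\le\kappa^{3/2}\|f_G\|_I$.

A $\delta\kappa^{-3/2}$-net of the $\|\cdot\|_I$-ball of radius $2\sqrt\kappa$ has at most $C^{K+1}$ points. The union bound succeeds when $K\le cd^2$ with $c$ small. ∎

## F Constructions

**Proof of Theorem 4.3 —** Let $\Gamma_0$ be the centered covariance of the pairs $(x_i,y_i)$, and let $\Pi=\mathrm{diag}(I_d,0)$. Divide each token into slots of size $d+1$. Slot $k$ will hold $z^{(k)}=(\Gamma_0\Pi)^kz^{(0)}$, where $z^{(0)}$ is the original token.

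Consider a head with values $z_j^{(a)}$ and scores $(z_j^{(b)})^T\Pi z_i^{(e)}$. At temperature one, its covariance term in (1) is

$$(\Gamma_0\Pi)^a\,\Gamma_0\,(\Pi\Gamma_0)^b\,\Pi\,(\Gamma_0\Pi)^e z_i^{(0)}=z_i^{(a+b+e+1)}.$$

A second head with opposite values and zero scores cancels the mean term. By induction, $t$ layers fill all slots up to $(3^t-1)/2$.

For the query, the last coordinate of $z^{(k)}$ is $x^TC_{xx}^{k-1}C_{xy}$. In the last layer, for each $k=1,\dots,m$, use two heads with equal scores, opposite values and temperatures $\tau_k,\tau_0$. Let them write that coordinate to an unused output coordinate. The prediction is

$$\sum_{k=1}^m\Big(\frac1{\tau_k}-\frac1{\tau_0}\Big)x^TC_{xx}^{k-1}C_{xy}.$$

Positive temperatures realize every coefficient vector, and hence every filter of degree below $m$. For $L=1$ the optimal coefficient $1/\tau_*$ is positive, so the second head may have zero scores. This proves part 1.

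For part 2, use one such pair of heads for each $(a,b)\in[d]^2$, with values $\pm y_j$, scores $(x_j)_b\,x_a$ and temperatures $\tau_{ab},\tau_0$. This realizes $x^TGC_{xy}$ for every matrix $G$. Take $G=\frac n{n-1}\Sigma^{-1}$. The Wishart moments in Section 4.4 give the stated error. ∎

**The worst-case value in Section 4.4 —** This is the classical extremal problem for conjugate gradients (Greenbaum, 1979). Let $T=T_m\big(\frac{\kappa+1}{\kappa-1}\big)$, and define $p$ by

$$1-tp(t)=T^{-1}\,T_m\Big(\frac{\kappa+1-2t}{\kappa-1}\Big).$$

Use the construction above, with the coefficients of $p$ frozen in the values and zero scores in all cancelling heads. Give every head the same temperature $\tau$. The network computes the filter $p(t/\tau)/\tau$. As $n/d\to\infty$, its relative error on $\tau I\preceq\Sigma\preceq\kappa\tau I$ is at most $T^{-2}+o(1)$.

Conversely, let $t_0,\dots,t_m$ be the points of $[1,\kappa]$ at which $|1-tp(t)|=1/T$. Let $\beta_j$ be the values at zero of their Lagrange basis polynomials. Alternation of signs gives $\sum_j|\beta_j|=T$. Every polynomial $g$ of degree at most $m$ with $g(0)=1$ satisfies

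$$1=\Big(\sum_j\beta_jg(t_j)\Big)^2\le T\sum_j|\beta_j|\,g(t_j)^2 .$$

Give $t_j$ a limiting spectral weight proportional to $|\beta_j|/t_j$. The limiting least-squares problem is then strictly convex, so $\liminf\Phi_m/\mu_1\ge T^{-2}$. Theorem 4.2 transfers this bound to the tuned network. ∎
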